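\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\orb}[1]{\mathrm{O}_{#1}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\spn}{span}

\title{Describing Orbitopes with Three Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The full orbitope is the convex hull of all 0/1-matrices of size $p\times q$ with lexicographically sorted columns. A linear description in the original variables, for all~$p$, has been known only for $q\le2$. We determine all facets for $q=3$. Their coefficients come from an explicit recursion that contains the Euclidean algorithm, and every finite sequence of integers occurs among them. We also construct a lifting into a small extension, which solves the separation problem with $O(p\log p)$ arithmetic operations.
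\end{abstract}

\section{Introduction}

Many integer programs have a matrix of binary variables whose columns can be permuted without affecting feasibility or cost. A standard way to remove this symmetry is to admit only matrices whose columns are in lexicographically non-increasing order. The convex hull $\orb{p,q}$ of all such 0/1-matrices of size $p\times q$ is the \emph{full orbitope}. Its facets are the strongest linear constraints that follow from the ordering alone.

If each row may contain at most one, or exactly one, 1-entry, the corresponding polytopes are well understood. Kaibel and Pfetsch~\cite{KP08} described them completely, and Faenza and Kaibel~\cite{FK09} rederived the descriptions from extended formulations. For the full orbitope, Kaibel and Loos~\cite{KL10} gave a dynamic program and a compact extended formulation. In~\cite{KL11} they used their \emph{lifting method} to find the facets of the \emph{orbisack} $\orb{p,2}$. Apart from bounds, these are the \emph{block inequalities}, whose nonzero coefficients are signed powers of two. To the best of our knowledge, no description in the original space has been found since then for any $q\ge3$; see~\cite{Loos11,HP19,BFR21} for background. Later work on full orbitopes has turned to integer programming formulations~\cite{HP19} and to propagation algorithms~\cite{BFR21,DH22}.

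We solve the problem for three columns. Starting from the dynamic program (Section~\ref{sec:states}), we define a class of \emph{knot inequalities} (Section~\ref{sec:knots}) and prove that they are exactly the nontrivial facet defining inequalities of~$\orb{p,3}$ (Section~\ref{sec:facets}). The new phenomenon is that a row of coefficients may contain a parameter that is not determined by the rows below it. The parameter is then fixed by a coincidence, a \emph{knot}, which may lie arbitrarily far above. As a consequence, any prescribed integers appear as coefficients of a facet of $\orb{p,q}$, for every $q\ge 3$ and with $p$ linear in their encoding length (Section~\ref{sec:coeff}). Finally, we give a lifting for $\orb{p,3}$ (Section~\ref{sec:lift}). Unlike the one for orbisacks, it cannot be computed greedily row by row. It can still be found in almost linear time, and so can a violated inequality for a point outside the polytope.

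All proofs are self-contained, except for standard facts on linear programming and on balanced search trees.

\section{States and Thresholds}\label{sec:states}

We denote the $i$-th row of a point $\xi\in\R^{p\times3}$ by $(x_i,y_i,z_i)$, and we write $\bar t=1-t$, $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. The polytope $\orb{p,3}$ is full-dimensional. Indeed, it contains the zero matrix and the $3p$ matrices that have a single nonzero row, equal to $100$, $110$, or $111$.

The \emph{state} of a vertex at \emph{level} $i\in\{0,\dots,p\}$ records which columns agree in the first~$i$ rows. It is $\sW$ if all three agree, $\sU$ if only the first two agree, $\sV$ if only the last two agree, and $\sF$ otherwise. The state at level $i-1$ determines which \emph{patterns} $xyz$ are allowed in row~$i$ and which states they lead to:
\[
\begin{array}{c|l}
\sW & 000,\ 111\to\sW,\qquad 110\to\sU,\qquad 100\to\sV\\
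\sU & 00{*},\ 11{*}\to\sU,\qquad 10{*}\to\sF\\
\sV & {*}00,\ {*}11\to\sV,\qquad {*}10\to\sF\\
\sF & {*}{*}{*}\to\sF
\end{array}
\]
Let $u_i$, $v_i$, and $w_i$ be the indicator functions of the state at level~$i$ lying in $\{\sW,\sU\}$, in $\{\sW,\sV\}$, and in $\{\sW\}$, respectively.

Raising an entry of the first column or lowering an entry of the third one keeps a matrix sorted. Hence every facet that is \emph{nontrivial}, i.e., not defined by a bound on one variable, is defined by an inequality
\begin{equation}\label{eq:ineq}
\sum_{i=1}^p\big(a_ix_i+b_i^+y_i+b_i^-\bar y_i+c_i\bar z_i\big)\ \ge\ \nu_0
\qquad\text{with all } a_i,c_i\ge0 .
\end{equation}
Here $\nu_0$ is the minimum of the left-hand side over $\orb{p,3}$, and the coefficient of~$y_i$ is~$b_i\in\R$. We call $(a_i,b_i,c_i)_{i\in[p]}$ the \emph{coefficient matrix} and regard the left-hand side as a cost. The map $(x,y,z)\mapsto(\bar z,\bar y,\bar x)$, applied to all rows, is a symmetry of $\orb{p,3}$. It exchanges $\sU$ with~$\sV$ and turns $(a,b,c)$ into $(c,-b,a)$. The words ``by symmetry'' always refer to this map.

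Let $\alpha_i$, $\beta_i$, and $\nu_i$ be the least costs of the rows $i+1,\dots,p$ when the state at level~$i$ is $\sU$, $\sV$, and $\sW$, respectively. For $\sF$ the least cost is zero. With $\gamma_i=\nu_i-\alpha_i-\beta_i$, the least remaining cost is $\alpha_iu_i+\beta_iv_i+\gamma_iw_i$ in every state.

\emph{Whenever one row~$i$ is under discussion, we drop the indices. Then $a,b,c,x,y,z$ belong to row~$i$, the symbols $\alpha,\beta,\gamma,\nu,u,v,w$ belong to level $i-1$, and their primed versions belong to level~$i$.} We have $\alpha_p=\beta_p=\nu_p=0$ and
\begin{equation}\label{eq:dp}
\begin{aligned}
\alpha&=\min\{b^-+\alpha',\ a+b^-,\ a+b^++\alpha'\},\\
\beta&=\min\{b^++\beta',\ c+b^+,\ c+b^-+\beta'\},\\
\nu&=\min\{b^-+c+\nu',\ a+b^-+c+\beta',\ a+b^++c+\alpha',\ a+b^++\nu'\}.
\end{aligned}
\end{equation}
This is the three-column case of the dynamic program in~\cite{KL10}. The \emph{total cost} of an allowed pattern is its own cost plus the least remaining cost in the state it leads to. The pattern is \emph{optimal} in a state if it minimizes the total cost there. The four terms for $\nu$ are the total costs of $000$, $100$, $110$, and $111$ in~$\sW$.

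\begin{proposition}\label{prop:gamma}
We have $\gamma_i\ge0$ for all~$i$. If $000$ is optimal in~$\sW$, then $\gamma\ge\gamma'+(\beta'-b^+)^+$.
\end{proposition}

\begin{proof}
Since one of $b^+,b^-$ vanishes, \eqref{eq:dp} gives
\[
\alpha+\beta\le b^-+c+\min\{a,\alpha'\}+\min\{b^+,\beta'\}.
\]
The total cost of $100$ in $\sW$ is at least the right-hand side, and that of $000$ exceeds it by at least $\gamma'+(\beta'-b^+)^+$. The other two patterns are symmetric. The claims follow by induction from $\gamma_p=0$.
\end{proof}

The optimal patterns can be read off from the following \emph{thresholds} of a row.
\[
\begin{array}{c|ccc}
s & a^s & b^s & c^s\\ \hline
\sF & 0 & 0 & 0\\
\sU & \max\{\alpha',-b\} & -\alpha' & 0\\
\sV & 0 & \beta' & \max\{\beta',b\}\\
\sW & \ \gamma'+\max\{\alpha',\beta'-b\}\ & \ \beta'-\alpha'\ & \ \gamma'+\max\{\beta',\alpha'+b\}
\end{array}
\]
In every state $s$ the patterns $110$ and $100$ are allowed, and the total cost of the first minus that of the second is $b-b^s$. If $\mu^s$ denotes the smaller of these two costs, then the least total cost of a pattern with prescribed $x$ and~$z$ is
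\begin{equation}\label{eq:thr}
\mu^s-(a-a^s)\,\bar x-(c-c^s)\,z ,
\end{equation}
where $(x,z)=(0,1)$ is excluded for $s=\sW$. Both facts are checked directly from the list of allowed patterns. Note that $a^{\sW}\ge\gamma'+a^s$ and $c^{\sW}\ge\gamma'+c^s$ for $s\ne\sW$.

We call a row \emph{moderate} if $a\le a^{\sW}$ and $c\le c^{\sW}$. Suppose that the row is moderate or that $s\neq\sW$. By~\eqref{eq:thr}, all optimal patterns in~$s$ have $x=1$ if $a<a^s$, and all have $x=0$ if $a>a^s$. If $a=a^s$, then two of them have different~$x$ and equal~$z$. The symmetric statements hold for $\bar z$ and~$c$.

Let $\cX$ be the set of vertices that satisfy~\eqref{eq:ineq} with equality. These are the vertices that use an optimal pattern in every row. Let $\cS_i$ be the set of their states at level~$i$. Thus $\cS_0=\{\sW\}$, and $\cS_i$ consists of the states reached from $\cS_{i-1}$ by optimal patterns. All these data are obtained by one upward and one downward pass through the coefficient matrix.

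\section{Knot Inequalities}\label{sec:knots}

Consider row $i$ and a state $s\in\cS_{i-1}$. The entry $a$ is \emph{pinned} by~$s$ if $a=a^s$, and $c$ is pinned by $s$ if $c=c^s$. The entry $b$ is pinned by~$s$ if $b=b^s$, where we additionally require $a\le\alpha'$ for $s=\sU$ and $c\le\beta'$ for $s=\sV$. In particular, a pinned $b$ lies in $[-\alpha',\beta']$. An entry that is pinned by no state in $\cS_{i-1}$ is \emph{loose}. We say that the row is
\begin{itemize}
\item \emph{rigid} if it has no loose entry;
\item \emph{free} if it has exactly one loose entry and satisfies
\[
a<\alpha',\qquad -\max\{a,\alpha'\}\le b\le\max\{c,\beta'\},\qquad\text{or}\qquad c<\beta',
\]
according to whether the loose entry is $a$, $b$, or $c$;
\item a \emph{knot} if $b=0$, $\alpha'=\beta'>0$, and $\sW,\sF\in\cS_{i-1}$.
\end{itemize}
In a knot, $b$ is pinned by both $\sW$ and~$\sF$. A knot may itself be rigid or free. Rigid and free rows are moderate, and they all satisfy the displayed bounds on~$b$. For them, \eqref{eq:dp} therefore simplifies to
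\begin{equation}\label{eq:simple}
\begin{gathered}
\alpha=b^-+\min\{a,\alpha'\},\qquad \beta=b^++\min\{c,\beta'\},\\
\nu=a+c+\min\{b^-+\beta',\ b^++\alpha'\}.
\end{gathered}
\end{equation}

Level $i$ is \emph{open} if some row $j\le i$ is a knot and the rows $j+1,\dots,i$ are rigid. A nonzero coefficient matrix with last nonzero row~$m$ is \emph{feasible} if the following two conditions hold.
\begin{enumerate}
\item[(F1)] Every row $i<m$ is rigid or free, and if it is free, then level $i-1$ is open.
\item[(F2)] Row $m$ is a positive multiple of one of the following vectors:
\[
\begin{array}{ll}
(1,-1,0), & \text{where }\cS_{m-1}\text{ contains }\sU\text{ or }\sW;\\
(0,1,1), & \text{where }\cS_{m-1}\text{ contains }\sV\text{ or }\sW;\\
(1,0,1), & \text{where }\cS_{m-1}\text{ contains }\sF\text{ and }\sW.
\end{array}
\]
\end{enumerate}
The inequality~\eqref{eq:ineq} of a feasible matrix is called a \emph{knot inequality}.

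The block inequalities of~\cite{KL11} for the first two columns are knot inequalities. They have no free rows, and their rows $i<m$ are of the forms $(\alpha',0,0)$, $(0,-\alpha',0)$, and $(\alpha',-\alpha',0)$. Here is a more typical example, in which $\cS_1=\{\sW,\sU,\sV\}$, the sets $\cS_2,\dots,\cS_6$ contain all four states, and $\nu_0=16$.
\[
\begin{array}{c|rrr|rrr|l}
i & a_i & b_i & c_i & \alpha_i&\beta_i&\gamma_i & \\ \hline
1 & 8&-2&6 & 2&0&6 & \text{rigid}\\
2 & 7&-1&0 & 1&0&6 & \text{rigid}\\
3 & 6& 0&0 & 1&1&5 & \text{rigid, knot}\\
4 & 0&-1&5 & 2&1&4 & \text{rigid}\\
5 & 4& 1&0 & 2&3&2 & \text{rigid}\\
6 & 2& 3&5 & 2&0&0 & \text{free, $b_6$ loose}\\
7 & 2&-2&0 & 0&0&0 & \text{last row}
\end{array}
\]
The loose entry $b_6=3$ produces the pair $(\alpha_5,\beta_5)=(2,3)$. Rows $5$ and $4$ run the Euclidean algorithm on this pair, and they arrive at the pair $(1,1)$ that the knot requires.

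\section{The Facets}\label{sec:facets}

Fix any nonzero coefficient matrix, with last nonzero row~$m$. We compute the dimension of the face defined by~\eqref{eq:ineq} one row at a time.

Let $\cL_i$ be the space of functions on $\cX$ spanned by the constants and the entries of the first $i$ rows. For a linear form $\delta$ on $\R^3$, let $\delta_i$ be the function $\delta(x_i,y_i,z_i)$ on~$\cX$. Define
\begin{align*}
\cN_i&=\{\delta \mid \delta_i\in\cL_{i-1}\},\\
\cK_i&=\{\delta \mid \delta\text{ is constant on the optimal patterns of each }s\in\cS_{i-1}\}.
\end{align*}
For $\delta\in\cK_i$ we denote these constants by $\delta(s)$. If $\delta_i$ depends only on the first $i-1$ rows, then $\delta\in\cK_i$. In particular, $\cN_i\subseteq\cK_i$.

We have $\dim\cL_i-\dim\cL_{i-1}=3-\dim\cN_i$, so the face has dimension $3p-\sum_i\dim\cN_i$. The form $a_mx+b_my-c_mz$ lies in $\cN_m$. For $i>m$ all allowed patterns are optimal, whence $\cK_i=0$. Therefore \eqref{eq:ineq} defines a facet if and only if
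\begin{equation}\label{eq:crit}
\cN_1=\dots=\cN_{m-1}=0\qquad\text{and}\qquad\dim\cN_m=1 .
\end{equation}
We first determine the spaces $\cK_i$.

\begin{proposition}\label{prop:K}
If row $i$ is moderate, then $\dim\cK_i$ is the number of its loose entries. A basis consists of $x$ if $a$ is loose, of $z$ if $c$ is loose, and of a form $y-\varepsilon x-\zeta z$ if $b$ is loose. Here $\varepsilon,\zeta\in\{0,1\}$, and $\varepsilon=1$ implies $a\ge a^{\sU}$.
\end{proposition}

\begin{proof}
The entry $b$ is pinned by $s\in\cS_{i-1}$ if and only if two optimal patterns of~$s$ differ only in~$y$. A pinned $a$, $b$, or $c$ thus yields two optimal patterns of one state with difference $(1,*,0)$, $(0,1,0)$, or $(0,*,1)$, respectively. These vectors are linearly independent, so $\dim\cK_i$ is at most the number of loose entries. By~\eqref{eq:thr}, we have $x\in\cK_i$ if $a$ is loose, and $z\in\cK_i$ if $c$ is loose.

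Let $b$ be loose. On the optimal patterns of a state $s\in\cS_{i-1}$, some form $y-\varepsilon_sx-\zeta_sz$ is then constant. If $a\ne a^s$, the choice of $\varepsilon_s$ is arbitrary, as $x$ is constant. If $a=a^s$, we have to take $\varepsilon_s=1$ in case $s\in\{\sU,\sW\}$ and $b<b^s$, and $\varepsilon_s=0$ otherwise. We claim that all states that pin $a$ ask for the same value.

If $\sU$ asks for~$1$, then $a=-b>\alpha'\geq 0$. So $\sV$ and $\sF$ do not pin $a$, and $b<b^{\sU}\le b^{\sW}$. If $\sW$ asks for~$1$, then $a=\gamma'+\beta'-b>\alpha'$. Again $\sV$ and $\sF$ do not pin~$a$, and $a=a^{\sU}$ implies $b<-\alpha'=b^{\sU}$. This proves the claim. We let $\varepsilon$ be the common value, or $\varepsilon=0$ if $a$ is loose, and we choose $\zeta$ symmetrically.
\end{proof}

\begin{proposition}\label{prop:span}
If $\sF\in\cS_{i-1}$ and $\delta\in\cK_i$, then $\delta_i\in\spn\{1,\alpha u,\beta v,\gamma w\}$.
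\end{proposition}

\begin{proof}
Add $t\delta$ to the cost of row $i$, where $|t|$ is small. If $a=0$, then two optimal patterns of $\sF$ differ only in~$x$, so $\delta$ does not involve~$x$. The same holds for $c$ and~$z$. Hence the perturbed matrix is again a coefficient matrix, and it has values $\alpha(t),\beta(t),\gamma(t)\ge0$ at level $i-1$. For $s\in\cS_{i-1}$, the difference between the least remaining costs in $s$ and in~$\sF$ changes by $t(\delta(s)-\delta(\sF))$. On $\cX$ we thus have
\[
\alpha(t)u+\beta(t)v+\gamma(t)w=\alpha u+\beta v+\gamma w+t\,(\delta_i-\delta(\sF)).
\]
The functions $w$, $u-w$, $v-w$ have disjoint supports. Hence the distinct nonzero functions among $u,v,w$ are linearly independent and generate a simplicial cone. The right-hand side lies in this cone for both signs of~$t$, so it lies in the smallest face containing $\alpha u+\beta v+\gamma w$. That face is generated by $\alpha u$, $\beta v$, and $\gamma w$.
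\end{proof}

To pass from $\cK_i$ to $\cN_i$, we need to know which indicator functions of states are affine on~$\cX$.

\begin{proposition}\label{prop:w}
For every level $i$ we have $\gamma_iw_i\in\cL_i$ and $\alpha_iu_i+\beta_iv_i\in\cL_i$.
\end{proposition}

\begin{proof}
On $\cX$, the cost of the first $i$ rows plus $\alpha_iu_i+\beta_iv_i+\gamma_iw_i$ equals $\nu_0$. So it suffices to prove the first claim, which is clear for $i=0$. Suppose that $\gamma'>0$. The function $w'$ is the sum of the indicator functions of using $000$ in~$\sW$ and of using $111$ in~$\sW$. The first of these vanishes unless $000$ is optimal in~$\sW$. In that case $a\ge a^{\sW}>a^s$ for $s\neq\sW$, so $x=0$ outside~$\sW$, and the indicator function equals $w-x$. Moreover, $\gamma>0$ by Proposition~\ref{prop:gamma}, so $w\in\cL_{i-1}$ by induction. The pattern $111$ is symmetric.
\end{proof}

We call level $i$ \emph{determined} if $\alpha_iu_i\in\cL_i$, or equivalently $\beta_iv_i\in\cL_i$. At an undetermined level we have $\alpha_i,\beta_i>0$ and $u_i,v_i\notin\cL_i$, and $ku_i+lv_i$ lies in $\cL_i$ if and only if $(k,l)$ is a multiple of $(\alpha_i,\beta_i)$. The next two statements describe where such levels come from.

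\begin{proposition}\label{prop:top}
If the rows $1,\dots,i$ are rigid and $\sF\notin\cS_i$, then $u_i,v_i,w_i\in\cL_i$.
\end{proposition}

\begin{proof}
The case $i=0$ is trivial. For $i\geq1$ we use induction and show in addition that $\sU,\sV\in\cS_i$. As $\sF$ is never left, $\sF\notin\cS_{i-1}$. If $b$ were pinned by $\sU$ or $\sV$, an optimal pattern would lead to~$\sF$. So $b=\beta'-\alpha'$ is pinned by~$\sW$, the patterns $110$ and $100$ are optimal there, and $\sU,\sV\in\cS_i$.

For $i\ge2$ we have $\sU,\sV\in\cS_{i-1}$. Since $\sF$ is not reached and $b^{\sU}\le b\le b^{\sV}$, we get $a>a^{\sU}$ and $c>c^{\sV}$. The only optimal patterns in $\sU$ and $\sV$ are therefore $001$ and $011$, respectively. Thus, for every $i\ge1$, only $\sW$ offers a choice, and its patterns are affinely independent. On $\cX$, every function of the state at level $i-1$ and of row~$i$ is hence a linear function of that row plus a function of that state. The latter lies in $\spn\{1,u,v,w\}\subseteq\cL_{i-1}$.
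\end{proof}

\begin{proposition}\label{prop:step}
Let row $i$ be moderate, and suppose that $\sF\in\cS_{i-1}$ or $u,v,w\in\cL_{i-1}$.
\begin{enumerate}
\item[(a)] If row $i$ is a knot, then level $i$ is undetermined.
\item[(b)] If row $i$ is not a knot and $\alpha',\beta'>0$, then, up to symmetry, $v'-\kappa v\in\cL_i$ for some $\kappa\in\{0,1,2\}$, where $\kappa=0$ if and only if $\beta=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Suppose that $u'-\delta_i\in\cL_{i-1}$ for some form~$\delta$. Two optimal patterns of $\sF$ differ only in~$y$, and both give $u'=0$. So the coefficient of $y$ in $\delta$ is~$0$. The optimal patterns $110$ and $100$ of $\sW$ show that it is~$1$, a contradiction.

(b) By symmetry we may assume that $b>0$, or that $b=0$ and $\beta'\ge\alpha'$. We write $v'=v'z+v'\bar z$. If $c>0$, then $z=1$ in $\sU$ and $\sF$, which gives $v'z=v-\bar z$. If $c=0$, then $c<c^{\sV}\le c^{\sW}$, which gives $v'z=0$. If $b>0$, then $y=0$ in $\sU$ and $\sF$, which gives $v'\bar z=v-y$.

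We claim that $v'\bar z\in\cL_i$ for $b=0$. In this case $y=1$ in $\sV$ and $y=0$ in $\sU$, so $v'\bar z$ is the indicator function of using $000$ or $100$ in~$\sW$. We may assume $\sW\in\cS_{i-1}$.
\begin{itemize}
\item If $\beta'=\alpha'$, then $\sF\notin\cS_{i-1}$, as the row is not a knot. Hence $v'\bar z=\bar y-(u-w)\in\cL_i$.
\item If $\beta'>\alpha'$, then $100$ is not optimal in~$\sW$, so we may assume that $000$ is. Then $a\ge a^{\sW}\ge\beta'>a^{\sU}$, so $x=0$ outside $\sW$ and $v'\bar z=w-x$. Proposition~\ref{prop:gamma} gives $\gamma\ge\beta'>0$, so $w\in\cL_{i-1}$.
\end{itemize}
Thus we can let $\kappa$ be the number of positive entries among $b$ and~$c$. By~\eqref{eq:dp}, it vanishes if and only if $\beta$ does.
\end{proof}

We can now show that the undetermined levels are the open ones.

\begin{proposition}\label{prop:main}
Let $i\le m$, and suppose that the rows $1,\dots,i-1$ meet the requirement in~\textup{(F1)}.
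\begin{enumerate}
\item[(a)] Level $i-1$ is undetermined if and only if it is open. If it is open, then $\sU,\sV,\sF\in\cS_{i-1}$.
\item[(b)] If level $i-1$ is not open, then $\cN_i=\cK_i$.
\item[(c)] We have $\cN_i=0$ if and only if row $i$ meets the requirement in~\textup{(F1)}.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) is trivial for $i=1$. Assuming (a) for some $i$, we prove (b) and (c) for this $i$, and then (a) for $i+1$.

\emph{Part (b).} If $\sF\notin\cS_{i-1}$, then none of the first $i-1$ rows is a knot. So they are all rigid, and Proposition~\ref{prop:top} gives $u,v,w\in\cL_{i-1}$. Then every function of the state lies in $\cL_{i-1}$. If $\sF\in\cS_{i-1}$, the claim follows from (a) and Propositions~\ref{prop:span} and~\ref{prop:w}.

\emph{Part (c).} If level $i-1$ is open, then (a) and the same two propositions show that a form $\delta\in\cK_i$ satisfies
\begin{equation}\label{eq:N}
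\delta\in\cN_i\iff\big(\delta(\sU)-\delta(\sF),\ \delta(\sV)-\delta(\sF)\big)\text{ is a multiple of }(\alpha,\beta).
\end{equation}
Whether or not the level is open, $\cN_i$ therefore contains every $\delta\in\cK_i$ that takes a common value on the states in $\cS_{i-1}\setminus\{\sW\}$.

Suppose first that the row is not moderate, say $a>a^{\sW}$. Then $x=0$ outside~$\sW$, and only $000$ and $111$ can be optimal in~$\sW$. If $111$ is not optimal, then $x\in\cN_i$. If it is, then $c>c^{\sW}$ by~\eqref{eq:thr}, so $x-z$ equals $0$ in $\sW$ and $-1$ elsewhere. Including the symmetric case, we obtain:
\begin{equation}\label{eq:immod}
\text{if row $i$ is not moderate, then $\cN_i$ contains $x$, $z$, or $x-z$.}
\end{equation}

So let the row be moderate. If level $i-1$ is not open, then (c) follows from (b) and Proposition~\ref{prop:K}. If it is open, then $\cN_i$ has codimension at most one in $\cK_i$ by~\eqref{eq:N}. It remains to treat rows with exactly one loose entry. By symmetry, and since $b=0$ is pinned by~$\sF$, there are two cases.
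\begin{itemize}
\item The entry $a$ is loose. Then $a>0$, so $x=0$ in $\sV$ and $\sF$. By~\eqref{eq:N}, we have $x\notin\cN_i$ if and only if $a<a^{\sU}$. As $b$ is pinned, $a^{\sU}=\alpha'$.
\item The entry $b$ is loose and positive. If $b>\max\{c,\beta'\}$, then $y=0$ in all optimal patterns of all states, so $y\in\cN_i$. Otherwise consider $y-\varepsilon x+\zeta\bar z$, which differs from the generator of $\cK_i$ by a constant. It vanishes in $\sF$, where $001$ is optimal. It also vanishes in $\sU$, where some pattern ${*}01$ is optimal, and $001$ is optimal if $\varepsilon=1$. It is positive in $\sV$, where some pattern $01{*}$ is optimal. Since $\alpha>0$, \eqref{eq:N} gives $\cN_i=0$.
\end{itemize}
In both cases $\cN_i=0$ holds if and only if the row is free.

\emph{Part (a) for $i+1$.} Now row $i$ meets the requirement in (F1) as well. Proposition~\ref{prop:step} applies, as we saw in the proof of~(b). If row $i$ is a knot, then level~$i$ is open and undetermined. Moreover, $\sU,\sV,\sF\in\cS_i$, since $110$ and $100$ are optimal in~$\sW$. So assume that the row is not a knot.

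If level $i$ is not open, then level $i-1$ is not open or row $i$ is free. In either case $\alpha u,\beta v\in\cL_i$. For a free row this holds because, by~\eqref{eq:N}, the generator of $\cK_i$ provides a second, independent combination of $u$ and $v$ in~$\cL_i$. Hence level~$i$ is determined, by Proposition~\ref{prop:step}(b) if $\alpha',\beta'>0$, and trivially otherwise.

If level $i$ is open, then level $i-1$ is open and row $i$ is rigid. If $\alpha'$ were zero, we would have $b\ge0$ and thus $\alpha=0$. Hence $\alpha'>0$, and likewise $\beta'>0$. As $\cK_i=0$, a function in $\cL_i$ that depends only on the first $i-1$ rows lies in $\cL_{i-1}$. So $u,v\notin\cL_i$, and level $i$ is undetermined by Proposition~\ref{prop:step}(b).

Clearly $\sF\in\cS_i$. To see that $\sV\in\cS_i$, suppose that no optimal pattern of $\sV$ stays in~$\sV$. Then $c<c^{\sV}$ and $b<\beta'$. Being pinned, $c$ is zero, and $\beta>0$ forces $b>0$. So $b$ is pinned by~$\sW$, where the optimal pattern $100$ leads to~$\sV$. By symmetry, $\sU\in\cS_i$.
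\end{proof}

The first condition in~\eqref{eq:crit} is thus equivalent to (F1). Assume that it holds, and consider row~$m$, where $\alpha'=\beta'=\gamma'=0$. We have $\alpha\le b^-$ and $\beta\le b^+$. So level $m-1$ is determined, and $\cN_m=\cK_m$. If row $m$ has only one nonzero entry, then the corresponding variable is constant on~$\cX$, and \eqref{eq:ineq} does not define a nontrivial facet. Let it have at least two nonzero entries.

If the row is not moderate, then by~\eqref{eq:immod} we can have $\dim\cN_m=1$ only for multiples of $(1,0,1)$. For these, the only ties between optimal patterns are $000,111$ in $\sW$ and $001,011$ in $\sF$. So $\dim\cK_m=1$ holds if and only if $\sW,\sF\in\cS_{m-1}$.

If the row is moderate, then $a\le b^-$ and $c\le b^+$. By symmetry we may assume that $a=0$ and $0<c\le b$. Then $a$ is pinned and $b$ is loose. Hence $\dim\cK_m=1$ holds if and only if $c$ is pinned, i.e., if $c=b$ and $\cS_{m-1}$ contains $\sV$ or~$\sW$.

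These are the cases in (F2). We have proved that the nontrivial facets are exactly those defined by knot inequalities.

\begin{theorem}\label{thm:main}
For every $p\ge1$, the knot inequalities together with the bounds
\[
x_1\le1,\qquad z_1\ge0,\qquad 0\le x_i,y_i,z_i\le1\quad(2\le i\le p)
\]
form a complete linear description of $\orb{p,3}$. If positive multiples are identified, the description is irredundant.
\end{theorem}

\begin{proof}
As $\orb{p,3}$ is full-dimensional, only the bounds are left to discuss. The four omitted bounds follow from the two listed ones for the first row and the knot inequalities $x_1\ge y_1$ and $y_1\ge z_1$.

A listed lower bound in row $i$ is tight at the zero matrix and at the $3p-3$ vertices with a single nonzero row $j\ne i$. It defines a facet if it is also tight at two vertices with linearly independent $i$-th rows. For $z_i\ge0$, take the patterns $100$ and $110$. For $y_i\ge0$, take $100$ and $001$ below a first row $110$. For $x_i\ge0$, take $010$ and $011$ below a first row $100$. All other rows are zero. The upper bounds are symmetric.
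\end{proof}

\section{Coefficients}\label{sec:coeff}

Although loose entries are real parameters, a feasible matrix is determined up to scaling by discrete data. These are $m$, the case in (F2), the positions of the knots, and, for each entry above row~$m$, a pinning state or the label ``loose''.

To see this, consider the ratio $\rho=\beta/\alpha$ at the open levels. If row $j$ is a knot, then $\rho=1$ at level~$j$. For a rigid row below an open level, \eqref{eq:simple} yields the next ratio $\rho'$:
\[
\begin{array}{c|l}
b\text{ pinned by} & \rho'\\ \hline
\sF & \rho\\
\sU & \rho\ \text{ if }a=0;\qquad 2\rho\ \text{ if }a>0\\
\sV & \rho\ \text{ if }c=0;\qquad \rho/2\ \text{ if }c>0\\
\sW & \rho+1\ \text{ if }c=0;\qquad \rho/(\rho+1)\ \text{ if }a=0;\\
    & \text{otherwise }(\rho+1)/2\ \text{ if }\rho\ge1,\ \text{ and }\ 2\rho/(\rho+1)\ \text{ if }\rho\le1
\end{array}
\]
Here the pinning states tell which of $a$ and $c$ vanish. A downward pass thus gives the ratio at the level above each free row.

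The matrix is then filled in from row $m$ upwards. Pinned entries are set to their thresholds. A loose entry is chosen so that \eqref{eq:simple} produces the required ratio. This choice is unique. Indeed, for a pinned $a$ the number $\min\{a,\alpha'\}\in\{0,\alpha'\}$ does not depend on $b$, the same holds for~$c$, and so $\beta/\alpha$ is strictly monotone in the loose entry wherever $\alpha,\beta>0$. We obtain an explicit list of the facets, and we see that there are $2^{O(p)}$ of them.

The maps in the table are rich enough to produce arbitrary coefficients.

\begin{theorem}\label{thm:coeff}
Let $n_1,\dots,n_k$ be integers, and let $q\ge3$. For some $p=O\big(\sum_j\log(|n_j|+2)\big)$, the orbitope $\orb{p,q}$ has a facet defining inequality with coprime integer coefficients whose second column contains $n_1,\dots,n_k$ as a subsequence.
\end{theorem}

\begin{proof}
Let $q=3$ first. We build a feasible matrix from the bottom, using the following rows and their symmetric images. The last column follows from~\eqref{eq:simple}.
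\[
\begin{array}{l|l|l|l}
\text{name}&(a,b,c)&\text{used if}&(\alpha,\beta)\\ \hline
\text{plain knot}&(a^{\sW},0,c^{\sW})&\alpha'=\beta'=1&(1,1)\\
\text{input of }n\ne0&(a^{\sW},n,c^{\sW})&\alpha'=\beta'=1&(1+n^-,1+n^+)\\
\text{subtraction}&(a^{\sW},\beta'-\alpha',0)&\beta'>\alpha'>0&(\alpha',\beta'-\alpha')\\
\text{doubling}&(\alpha',-\alpha',c^{\sW})&\alpha',\beta'>0&(2\alpha',\beta')\\
\text{halving knot}&(a^{\sW},0,\beta'/2)&\alpha'=\beta'>0&(\alpha',\beta'/2)
\end{array}
\]
If $\cS_{i-1}$ contains all four states, then so does $\cS_i$ after any of these rows. In that situation the inputs and the halving knots are free, and the other rows are rigid.

We start with the last row $(1,-1,0)$ and put the row $(1,1,2)=(a^{\sW},1,c^{\sW})$ above it. This row will be free, and it produces the pair $(\alpha,\beta)=(1,1)$. For $j=k,\dots,1$ we then proceed as follows. We add a plain knot, which already provides the coefficient $n_j$ if $n_j=0$. Otherwise, say for $n_j>0$, we add the input of~$n_j$ and obtain the integer ratio $\beta/\alpha=n_j+1$. While the ratio exceeds one, we add a doubling if it is even and a subtraction if it is odd. After $O(\log(n_j+2))$ rows the pair is $(2^t,2^t)$ for some $t\le\log_2(n_j+1)$. We return to $(1,1)$ by adding, $t$ times, a halving knot followed by the symmetric image of a subtraction.

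Finally we add a plain knot, then the row $(a^{\sW},0,0)$, and then the first row $(a^{\sW},b^{\sW},c^{\sW})$. We get $\cS_1=\{\sW,\sU,\sV\}$, the first two rows are rigid, and $\cS_2$ contains all four states. Every free row is separated from some knot above it only by rigid rows, so the matrix is feasible. Its entries are integers, and one of them is~$1$.

For $q>3$ we append columns with zero coefficients, one at a time. The facet has a vertex whose first row consists of ones. This vertex can be extended by any column with first entry~$0$, and every vertex can be extended by a copy of its last column. Hence the dimension of the face grows by~$p$, and the new face again has a vertex whose first row consists of ones. It is therefore a facet.
\end{proof}

By the bound on the number of facets, the order of $p$ in Theorem~\ref{thm:coeff} cannot be improved for $q=3$. The last paragraph of the proof, together with its symmetric version, applies to any knot inequality. So each of them, placed on three consecutive columns, defines a facet of $\orb{p,q}$.

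\section{Lifting and Separation}\label{sec:lift}

We now treat $u_i,v_i,w_i$ as real variables. Let $\mathrm{Q}_p$ be the set of all $(\xi,u,v,w)$ with $\xi\in[0,1]^{p\times3}$ and $u_0=v_0=w_0=1$ that satisfy, in every row,
\begin{gather}
u\le x+\bar y,\qquad v\le y+\bar z,\qquad w\le x+\bar z,\label{eq:E0}\\
w'\ge(w-x)^++(w-\bar z)^+,\label{eq:E1}\\
u'\ge f:=(u-x)^++\max\{0,\ u-\bar y,\ w-\bar z\},\label{eq:E2}\\
v'\ge g:=(v-\bar z)^++\max\{0,\ v-y,\ w-x\},\label{eq:E3}\\
u'+v'\ge e:=w+(u-x)^++(v-\bar z)^+.\label{eq:E4}
\end{gather}
Expanding the maxima gives a constant number of linear inequalities per row.

\begin{proposition}\label{prop:ext}
The projection of $\mathrm{Q}_p$ to the $\xi$-coordinates is $\orb{p,3}$.
\end{proposition}

\begin{proof}
A vertex of $\orb{p,3}$ together with its indicator functions lies in $\mathrm{Q}_p$. This is clear for \eqref{eq:E0} and~\eqref{eq:E1}. The two summands of $f$ are at most $u'\bar y$ and $u'y$, those of $g$ are at most $v'y$ and $v'\bar y$, and $w\le u'y+v'\bar y$.

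Conversely, take a point of $\mathrm{Q}_p$ and a feasible coefficient matrix. By Theorem~\ref{thm:main}, it suffices to prove
\begin{equation}\label{eq:tele}
\alpha u+\beta v+\gamma w\le ax+b^+y+b^-\bar y+c\bar z+\alpha'u'+\beta'v'+\gamma'w'
\end{equation}
for the rows $1,\dots,m$, because these inequalities add up to~\eqref{eq:ineq}. For row $m$, \eqref{eq:tele} is a multiple of an inequality in~\eqref{eq:E0}. Consider a rigid or free row, with $b\ge0$ by symmetry, and put
\[
P=\min\{x,\ u'-(u-x)^+\},\qquad Q=\min\{\bar z,\ v'-(v-\bar z)^+\}.
\]
The constraints give $P\ge(w-\bar z)^+$, $Q\ge(w-x)^+$, $Q\ge v-y$, and $P+Q\ge w$. Let $\hat a=(a-\alpha')^+$, $\hat c=(c-\beta')^+$, and $\theta=\min\{\alpha',\beta'-b\}$. By~\eqref{eq:simple},
\[
\alpha=a-\hat a,\qquad\beta=b+c-\hat c,\qquad\gamma=\hat a+\hat c+\theta .
\]
We have $\alpha u\le(a-\hat a)x+\alpha'(u-x)^+$ and $\beta v\le by+bQ+(c-\hat c)\bar z+\beta'(v-\bar z)^+$. Thus \eqref{eq:tele} follows from
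\begin{equation}\label{eq:rest}
\gamma w\le\hat ax+\hat c\bar z+\alpha'P+(\beta'-b)Q+\gamma'w'.
\end{equation}
As the row is moderate, $\hat a\le\gamma'+(\beta'-b-\theta)$ and $\hat c\le\gamma'+(\alpha'-\theta)$. The first bound yields
\[
\hat aw\le\hat ax+\gamma'(w-x)^++(\beta'-b-\theta)Q .
\]
If $\theta\ge0$, we add $\hat cw\le\hat c\bar z+\gamma'(w-\bar z)^++(\alpha'-\theta)P$ and $\theta w\le\theta(P+Q)$. If $\theta<0$, then $\beta'<b\le c$, so $0\le\hat c+\theta\le\gamma'+\alpha'$. In this case we add $(\hat c+\theta)w\le(\hat c+\theta)\bar z+\gamma'(w-\bar z)^++\alpha'P$ and use $\theta\bar z\le\theta Q$. In both cases \eqref{eq:rest} follows by~\eqref{eq:E1}.
\end{proof}

Let us lift a given point $\xi\in[0,1]^{p\times3}$. The right-hand sides of \eqref{eq:E1}--\eqref{eq:E4} are nondecreasing in $u$, $v$, and $w$, and \eqref{eq:E0} bounds these variables from above. We may therefore define $w$ by equality in~\eqref{eq:E1}. Up to a change of variables, this is the orbisack lifting of~\cite{KL11}, applied to the two outer columns. No such rule exists for $u$ and~$v$.

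\begin{rem}
After the rows $(1,\frac34,\frac12)$, $(0,\frac14,0)$, $(\frac38,\frac38,\frac58)$, the possible pairs $(u_3,v_3)$ are given by $u_3\ge\frac12$, $v_3\ge\frac14$, and $u_3+v_3\ge1$. Each of the fourth rows $(\frac14,\frac34,1)$ and $(\frac14,\frac14,1)$ yields a point of $\orb{4,3}$. The first forces $u_3=\frac12$, and the second forces $u_3\ge\frac34$. So in no lifting into $\mathrm{Q}_4$ does $u_3$ depend only on the first three rows.
\end{rem}

Instead, we keep track of all choices. With $\xi$ and $w$ fixed, let $R_i$ be the set of all pairs $(u_i,v_i)$ that extend to a solution of the constraints of the first $i$ rows. By monotonicity we may take $R_0=(1,1)+\R_+^2$. Each $R_i$ is a polyhedron with $R_i=R_i+\R^2_+\subseteq\R^2_+$. If it is nonempty, its minimal points form a convex polygonal chain $\Gamma_i$, possibly a single point, along which the first coordinate increases and the second one decreases.

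To compute $\Gamma_i$, we first restrict $\Gamma_{i-1}$ to the subchain on which \eqref{eq:E0} holds. If it is empty, then $\xi\notin\orb{p,3}$, and we stop. Otherwise put $H=\max\{f+g,e\}$. Then $R_i$ is the union of the sets
\[
T(\pi)=\{(u',v')\mid u'\ge f(\pi),\ v'\ge g(\pi),\ u'+v'\ge H(\pi)\}
\]
over all points $\pi=(u,v)$ of the subchain. Along it, $v$ is a convex function of~$u$, and hence so are $f$, $g$, and~$H$. Let $\pi^\star$ minimize~$H$. Consider the curve that consists of the points $(f,H-f)$ for $\pi$ up to $\pi^\star$, the points $(H-g,g)$ for $\pi$ from $\pi^\star$ on, and the segment joining these two parts. It lies in~$R_i$, its first coordinate is nondecreasing, and its second coordinate is nonincreasing.

Every point $(u',v')\in T(\pi)$ dominates a point of the curve. To see this, assume by symmetry that $\pi$ precedes $\pi^\star$. If $u'\le f(\pi^\star)$, then some $\tilde\pi$ between $\pi$ and $\pi^\star$ has $f(\tilde\pi)=u'$, and $H(\tilde\pi)\le H(\pi)\le u'+v'$. Otherwise $(u',v')\in T(\pi^\star)$, so it dominates a point of the joining segment. Hence $\Gamma_i$ arises from the curve by deleting a vertical piece at its beginning and a horizontal piece at its end, if there are any.

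The functions $f$, $g$, and $e$ have breakpoints at no more than two values of $u$ and two values of~$v$. The function $f+g-e$ is convex along the chain, so it is nonpositive on an interval. Cutting at these at most six points and at $\pi^\star$, we obtain at most eight pieces, each of which is mapped affinely. So $\Gamma_i$ has at most eight more edges than $\Gamma_{i-1}$.

We store the edges in a balanced search tree that supports splitting and joining~\cite{Tarjan83}. An affine map is recorded at the root of a subtree and passed to the children when that root is visited. A piece with a singular map is replaced by its image, which is a single segment or a point. All cut points are found by binary search, using one-sided derivatives to minimize convex functions. Thus a row takes $O(\log p)$ operations. By path copying~\cite{DSST89}, all earlier chains remain available.

If all rows are processed, we choose $(u_p,v_p)\in\Gamma_p$ and go upwards. Given $(u',v')\in R_i$, we find a point $\pi$ with $(u',v')\in T(\pi)$ by minimizing the convex function $\max\{f-u',\,g-v',\,H-u'-v'\}$ along the subchain. This completes the lifting.

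\begin{theorem}\label{thm:sep}
Given $\xi\in\R^{p\times3}$ with $p\geq2$, one can find either a preimage of $\xi$ in $\mathrm{Q}_p$, or an inequality that is valid for $\orb{p,3}$ and violated by~$\xi$, with $O(p\log p)$ arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
After checking the bounds we run the procedure above. It remains to find an inequality if it stops in some row~$k$. If $w>x+\bar z$ there, we take this constraint and go to the last paragraph. Otherwise the point $(x+\bar y,\,y+\bar z)$ lies outside $R_{k-1}$. A binary search yields an inequality $\sigma u_{k-1}+\tau v_{k-1}\ge r$ with $\sigma,\tau\ge0$ that supports $R_{k-1}$ and contradicts~\eqref{eq:E0}.

Any inequality $\sigma u'+\tau v'\ge r$ that supports $R_i$ can be traced back by one row. The number $r$ is the minimum of $\sigma u'+\tau v'$ subject to $(u,v)\in R_{i-1}$ and the constraints of row~$i$. An optimal $\pi=(u,v)$ is found by minimizing the convex function
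\[
\min\{\sigma,\tau\}H+(\sigma-\tau)^+f+(\tau-\sigma)^+g
\]
along the subchain. The minimum does not change if, of the facet defining inequalities of $R_{i-1}$, we keep only the at most two that are tight at~$\pi$. The resulting linear program has constant size. Its dual solution writes the given inequality as a nonnegative combination of constraints of row $i$ and one inequality that supports~$R_{i-1}$ (possibly $0\geq0$).

We continue up to level~$0$ and add the constraints with these multipliers, now with $\xi$ and $w$ as variables. All $u_i$ and $v_i$ with $i\ge1$ cancel. We obtain an inequality $\sum_i\lambda_iw_i\le\ell(\xi)$, with $\lambda\ge0$ and $\ell$ affine, that is valid for $\mathrm{Q}_p$ and violated by the given $(\xi,w)$.

Finally, for $i=k-1,\dots,1$, we replace $w_i$ by an affine piece of the right-hand side of~\eqref{eq:E1} that attains the maximum at the given point. This preserves validity, the violation, and the nonnegativity of the remaining~$\lambda_j$. The result is an inequality in $\xi$ alone.
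\end{proof}

\section{Conclusions}

The facets of $\orb{p,3}$ can have arbitrary integer coefficients, but they are governed by local rules and one pairing condition between free rows and knots. The reason is Proposition~\ref{prop:w}: on any face defined by~\eqref{eq:ineq}, the three terms of the remaining cost span at most one dimension modulo affine functions of the earlier rows. A knot creates this dimension, rigid rows carry it along, and a free row uses it up.

A complete description for $q\ge4$ remains open. The computation of dimensions row by row is still available there, but we do not expect the bound of one dimension to persist. By Theorem~\ref{thm:coeff}, any such description will have to allow arbitrary integer coefficients.

\end{document}
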